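# Separate Loss Bounds Suffice for the Generalization Theorem of Graph Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Contrastive Learning (GCL) trains an encoder with the InfoNCE loss and evaluates it with a classification loss. The main theorem of Liu, Tang and Liu (2024) bounds the classification loss from below by the InfoNCE loss, up to terms in the augmentation distance, three variances and a sampling error. Does a proof have to compare the two losses at all? We show that it does not. Each loss can be bounded on its own by a short elementary calculation, and adding the two bounds gives a stronger theorem. Four of the six error terms disappear, one constant drops from $e$ to $5/4$, and the ReLU hypothesis is no longer needed. The original proof takes the classes to be equally likely. Our version covers every class prior, and an example shows that the original inequality can fail for unbalanced classes.

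## 1 Introduction

GCL learns node embeddings without labels by contrasting augmented views of a graph. Because the embeddings are later used for classification, much of its theory concerns the relation between the contrastive loss and the downstream loss.

Saunshi et al. (2019) studied this relation through the classifier whose weights are the class means. Wang et al. (2022) bounded its cross-entropy (CE) loss from both sides, without assuming conditionally independent positive pairs. Liu, Tang and Liu (2024) adapted the lower bound to graphs and made the augmentation distance explicit. Their Theorem 2.6, "Generalization and Augmentation Distance", is the basis of their argument that perfect alignment may harm generalization. Theirs is the only proof of it that we know.

That proof converts the CE loss into the InfoNCE loss in stages. It replaces the original node by an augmented one, the sum over classes by a sum over sampled classes, and each sampled class center by a negative sample. These steps require two applications of a reversed Jensen inequality, smoothness estimates for the exponential and for log-sum-exp, a Monte Carlo error bound, and nonnegative embeddings.

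In this paper, we make none of these replacements. The augmentation distance limits how far the InfoNCE loss can rise above $\log M$, where $M$ is the number of negatives. Together with the variance of the class centers, it also limits how far the CE loss can fall below the label entropy. Both quantities already appear in the theorem, with coefficients large enough to cover these two deviations.

The paper makes three contributions. (1) We prove the theorem using only the concavity of the logarithm and the nonnegativity of squares. (2) The same proof gives a smaller error, for any activation and any way of choosing negatives. (3) We show that class balance cannot be omitted from the original statement, and we give the form that holds for every prior.

## 2 Separate Bounds and Generalization

### 2.1 Preliminaries

We work in the setting of Liu, Tang and Liu (2024). Let $v^0$ be a random node of the original graph, and let $v^1,v^2$ be its two augmented views. Let $v^+$ be a uniform choice from $v^1,v^2$, and let $v$ be a uniform choice from $v^0,v^1,v^2$. The negative samples are $v_1^-,\dots,v_M^-$, and their joint law with the other variables is arbitrary. The encoder $f$ maps every node to a unit vector.

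**Assumption 2.1 (View Invariance).** The nodes $v^0,v^1,v^2$ have the same label $y\in\{1,\dots,K\}$.

Write $p_j=\Pr(y=j)>0$ and $H(y)=-\sum_j p_j\log p_j$. The classes are *balanced* if every $p_j$ equals $1/K$, in which case $H(y)=\log K$.

**Definition 2.2 (Augmentation Distance and Class Centers).** Set

$$
\delta_{aug}^2=\mathbb E\|f(v^0)-f(v^+)\|^2,\qquad \mu_j=\mathbb E[f(v)\mid y=j],
$$

$$
\mu=\sum_{j=1}^K p_j\mu_j,\qquad \operatorname{Var}(\mu_y)=\mathbb E\|\mu_y-\mu\|^2 .
$$

The intra-class variances are $\operatorname{Var}(f(v^0)|y)=\mathbb E\|f(v^0)-\mu_y\|^2$ and $\operatorname{Var}(f(v^+)|y)=\mathbb E\|f(v^+)-\mu_y\|^2$.

**Definition 2.3 (InfoNCE and Mean CE Losses).**

$$
\mathcal L_{\mathrm{NCE}}=\mathbb E\left[-\log\frac{\exp(f(v^1)^Tf(v^2))}{\sum_{m=1}^M\exp(f(v^1)^Tf(v_m^-))}\right],
\qquad
\hat{\mathcal L}_{\mathrm{CE}}=\mathbb E\left[-\log\frac{\exp(f(v^0)^T\mu_y)}{\sum_{j=1}^K\exp(f(v^0)^T\mu_j)}\right].
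$$

### 2.2 Do the Two Losses Have to Be Compared?

We first recall the result to be proved.

**Theorem 2.4 (Theorem 2.6 of Liu, Tang and Liu (2024) Restated).** *Suppose that Assumption 2.1 holds, the classes are balanced, and the activation is ReLU. Then*

$$
\begin{aligned}
\hat{\mathcal L}_{\mathrm{CE}}\ge{}&\mathcal L_{\mathrm{NCE}}-3\delta_{aug}^2-2\delta_{aug}-\log\frac MK-\frac12\operatorname{Var}(f(v^+)|y)\\
&-\sqrt{\operatorname{Var}(f(v^0)|y)}-e\operatorname{Var}(\mu_y)-O(M^{-1/2}).
\end{aligned}
\tag{1}
$$

The last term is a nonnegative sampling error. Balance is not written in the original statement, but the original proof uses it: the estimate of $\Lambda_2$ in their Appendix A.2 identifies $\frac1K\sum_j$ with the expectation over the label distribution. Proposition 3.1 below shows that (1) can be false without it.

Our result treats the two losses one at a time.

**Theorem 2.5 (Separate Loss Bounds).** *Under Assumption 2.1, for every unit-norm encoder, every class prior and every $M\ge1$,*

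$$
\mathcal L_{\mathrm{NCE}}-\log M\le 2\delta_{aug}^2, \tag{2}
$$

$$
H(y)-\hat{\mathcal L}_{\mathrm{CE}}\le \delta_{aug}^2+\frac54\operatorname{Var}(\mu_y). \tag{3}
$$

*Consequently,*

$$
\hat{\mathcal L}_{\mathrm{CE}}\ge\mathcal L_{\mathrm{NCE}}-3\delta_{aug}^2-\log M+H(y)-\frac54\operatorname{Var}(\mu_y). \tag{4}
$$

The complete proof is in Appendix A.1. For (2), we bound every negative similarity by $1$. For (3), we apply Jensen's inequality once to the softmax denominator.

Theorem 2.4 follows at once. For balanced classes, $-\log M+H(y)=-\log(M/K)$. Moreover $5/4<e$, and the four further terms subtracted in (1) are nonnegative. Hence (4) implies (1), even with the sampling error set to zero.

## 3 Interpreting the Bound

### 3.1 Class Prior Perspective

Inequality (4) has $H(y)$ where (1) has $\log K$. For general priors, the other error terms in (1) cannot make up this difference.

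**Proposition 3.1 (Failure without Balance).** *There are graphs with $K=20$ unbalanced classes, satisfying Assumption 2.1, and a unit-norm ReLU encoder with the following property. With uniformly sampled negatives, $\hat{\mathcal L}_{\mathrm{CE}}<2.1$, while the right side of (1) is at least $2.7-O(M^{-1/2})$.*

The example is given in Appendix A.2. It applies whether $\operatorname{Var}(\mu_y)$ weights the classes by their prior or uniformly.

### 3.2 Alignment Perspective

Suppose that the classes are balanced, and let $R$ be the right side of (1). Inequalities (3) and (2) give, in that order,

$$
\hat{\mathcal L}_{\mathrm{CE}}\ \ge\ \log K-\delta_{aug}^2-\frac54\operatorname{Var}(\mu_y)\ \ge\ R+2\delta_{aug}.
$$

The middle expression does not involve the InfoNCE loss, yet it is always at least as good a lower bound as $R$. Also, $R$ lies at least $2\delta_{aug}$ below the true loss. A decrease of $R$ under stronger augmentation therefore does not by itself show that classification improves. This remark concerns only the inequality, and does not bear on the improvements that Liu, Tang and Liu observe in experiments.

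## 4 Conclusion

The generalization theorem of Liu, Tang and Liu follows by adding two elementary estimates, one for each loss. This argument needs no reversed Jensen inequality, smoothness estimate or sampling analysis. It gives a smaller error and extends to all class priors.

## A Theoretical Proof

### A.1 Proof of Theorem 2.5

For the InfoNCE loss,

$$
\mathcal L_{\mathrm{NCE}}-\log M
\overset{(a)}{\le}\mathbb E\big[1-f(v^1)^Tf(v^2)\big]
=\frac12\,\mathbb E\|f(v^1)-f(v^2)\|^2
\overset{(b)}{\le}2\delta_{aug}^2 .
$$

(a) The embeddings are unit vectors, so each of the $M$ terms in the denominator is at most $e$.

(b) We have $\frac12\|f(v^1)-f(v^2)\|^2\le\|f(v^1)-f(v^0)\|^2+\|f(v^2)-f(v^0)\|^2$, and the right side has mean $2\delta_{aug}^2$.

For the mean CE loss,

$$
\begin{aligned}
H(y)-\hat{\mathcal L}_{\mathrm{CE}}
&\overset{(c)}{\le}\mathbb E\big[f(v^0)^T(\mu_y-\mu)\big]\\
&\overset{(d)}{=}\operatorname{Var}(\mu_y)+\mathbb E\big[(f(v^0)-f(v))^T(\mu_y-\mu)\big]
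\overset{(e)}{\le}\frac54\operatorname{Var}(\mu_y)+\delta_{aug}^2 .
\end{aligned}
$$

(c) Put $s_j=f(v^0)^T\mu_j$. By concavity of the logarithm, $\log\sum_j e^{s_j}\ge\sum_jp_j\log(e^{s_j}/p_j)=f(v^0)^T\mu+H(y)$.

(d) Since $\mathbb E[f(v)\mid y]=\mu_y$ and $\mathbb E[\mu_y-\mu]=0$, we have $\mathbb E[f(v)^T(\mu_y-\mu)]=\mathbb E[\mu_y^T(\mu_y-\mu)]=\operatorname{Var}(\mu_y)$.

(e) Use $a^Tb\le\|a\|^2+\frac14\|b\|^2$ and $\mathbb E\|f(v^0)-f(v)\|^2=\frac23\delta_{aug}^2\le\delta_{aug}^2$.

This proves (2) and (3), and their sum is (4). ∎

### A.2 Proof of Proposition 3.1

Take an edgeless graph on $N$ nodes, where $N$ is a multiple of $1900$. Put $99\%$ of the nodes in class $1$ and divide the rest equally among $19$ other classes. The feature $x$ of a node is the one-hot vector of its class.

Let $f=\mathrm{ReLU}(Wx)$, where the first column of $W$ is $(1,0)^T$ and every other column is $(0,1)^T$. Augment by dropping edges, which changes nothing here. Then Assumption 2.1 holds, and $\delta_{aug}$ and both intra-class variances vanish. Directly from the definition,

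$$
\hat{\mathcal L}_{\mathrm{CE}}=0.99\log(1+19/e)+0.01\log(19+1/e)<2.1 .
$$

Let each negative be a view of a uniformly chosen node other than the anchor. Its embedding is orthogonal to the anchor's with probability $2(0.99)(0.01)\frac N{N-1}\le0.02$, and equal to it otherwise. Since $\log\sum_m e^{t_m}\ge\log M+\frac1M\sum_m t_m$ for all real $t_m$,

$$
\mathcal L_{\mathrm{NCE}}\ge-1+\log M+0.98=\log M-0.02 .
$$

Finally, $\operatorname{Var}(\mu_y)=2(0.99)(0.01)=0.0198$. With uniform class weights it would be $2\cdot\frac1{20}\cdot\frac{19}{20}=0.095$. In either case the right side of (1) is at least

$$
\log20-0.02-0.095e-O(M^{-1/2})\ \ge\ 2.7-O(M^{-1/2}).
$$

These estimates are uniform in $N$ and $M$, so (1) fails for large $M$. ∎

## B Further Explanation

**Class centers.** Definition 2.2 gives the original view weight $1/3$ and the augmented views weight $2/3$, as in Appendix A.1 of Liu, Tang and Liu (2024). Our proof uses this choice only through $\mathbb E\|f(v^0)-f(v)\|^2\le\delta_{aug}^2$. It therefore also applies to centers computed from original nodes alone or from augmented nodes alone.

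**Variances and views.** The deduction of (1) uses only that the intra-class variances are nonnegative, so it does not matter how they are centered. The two augmented views need not be independent or identically distributed.

**The denominator.** If the positive pair is included in the InfoNCE denominator, the same proof applies with $M+1$ in place of $M$.

## C Related Work

**Comparing contrastive and supervised losses.** The comparison through a reversed Jensen inequality and Monte Carlo estimation comes from Wang et al. (2022). Zhang et al. (2025) develop it further and state class balance explicitly. The lower bound of Wang et al. has no $\operatorname{Var}(\mu_y)$ term, and we do not claim to reprove it. Bao et al. (2022) work with conditionally independent positive pairs and obtain a lower bound for every number of negatives, with an additive error that depends on the embedding norm. The entropy of the class prior already appears in their bound.

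**Bounding a single loss.** The individual steps in Appendix A.1 are standard. Reading the positive similarity as a squared distance is the alignment viewpoint of Wang and Isola (2020). Jian et al. (2024) estimate the InfoNCE loss on graphs by bounding each similarity. Applying Jensen's inequality to the softmax denominator is a basic step in the theory of neural collapse (Lu and Steinerberger, 2020; Zhu et al., 2021). Wang et al. (2026, proof of Lemma 4) use Jensen's inequality with the between-class variance for the mean classifier. The contribution here is the observation that two such estimates, taken separately, imply all of Theorem 2.4 and strengthen it.
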